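\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\Reg}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\hth}{\hat\theta}
\title{Optimal Meta-Policy Design: A Square-Root Law for Safe Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system retrained on a growing dataset should rarely get worse when it is updated, and guaranteeing this costs performance. We determine that cost for regular parametric learning problems. We optimize jointly over the learner, the update times and randomized deployments, under a budget $\epsilon$ on the expected number of harmful updates. The optimal regret over $T$ periods is
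\[
(\kappa+o(1))\,\sqrt{2L}\,\log T,\qquad L\approx\log(\epsilon^{-1}\log T).
\]
The constant $\kappa$ solves a linear program that depends only on the curvature of the value function relative to the Fisher information. An optimal meta-policy splits traffic between two nearby models. The split creates a small known loss, which is later withdrawn to cover the risk of updating. The converse applies to realized trajectories of arbitrary learners, and shows that logarithmic regret forces order $\log T$ harmful updates. For Gaussian means of growing dimension $d$ we find a phase transition: the optimal regret per unit of $\log T$ is $d/2+L$ when $2L\le d$, and $\sqrt{2dL}$ when $2L\ge d$.
\end{abstract}

\section{Introduction}

Treatment rules, risk scores and pricing policies are refitted as observations accumulate. Each refit carries fresh sampling error, so some refits serve the population worse than the version already in use. An organization that promises not to release such versions has to give up some value in return.

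\citet{zhou2026} formalize this tradeoff. They call a deployment plan a \emph{meta-policy}, and maximize cumulative value under a budget $\epsilon$ on the expected number of value-lowering updates. They take the learner as given, fix the schedule in advance, and model the value of successive candidates as a diffusion. In that model the cost of safety is linear in $\log(1/\epsilon)$. They leave open which laws hold when the risk comes from an actual learning algorithm.

We answer the question for the best possible algorithm. The data are i.i.d.\ from a regular parametric model, and the meta-policy may use them in any way to decide what to deploy and when. Without a safety constraint, the regret in such problems is of order $\log T$. With the constraint, a harmful update can be tolerated with probability only about $e^{-L}=\epsilon/\log T$ per doubling of the sample. The usual remedy, testing each candidate against the incumbent, guarantees regret $O(L\log T)$.

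One can do much better by changing what is deployed. An even split between two models on either side of an estimate loses value through curvature alone. The size of this loss is known almost exactly, although the true parameter is not. We call it the \emph{reserve}. Narrowing the split gives a certain gain, which can offset the uncertain effect of moving its center. Safe deployment thus becomes a tracking problem with limited fuel.

We prove that this problem describes the optimum exactly. The optimal regret is $(\kappa+o(1))\sqrt{2L}\log T$, where $\kappa$ is the least average reserve with which tracking is possible (Theorems~\ref{thm:upper} and~\ref{thm:lower}). For a fixed budget the rate is $\log T\sqrt{\log\log T}$. For a polynomially small budget it is $(\log T)^{3/2}$. We also locate the regime in which the linear law is the right one: in Gaussian mean estimation it holds precisely when the dimension is at least $2L$ (Theorem~\ref{thm:dim}).

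\paragraph{Related Work}
Safe policy improvement certifies a candidate against a baseline, using concentration bounds \citep{thomas2015} or a worst case over plausible models \citep{petrik2016}. Our acceptance test is of the second kind. Mixing policies to secure improvement goes back to \citet{kakade2002}. \citet{feng2021} control the expected number of bad approvals of model modifications. Our objective and constraint are those of \citet{zhou2026}. Unlike these works, we optimize over all learners and prove a matching converse.

The closest results concern monotone learning curves. \citet{viering2020} and \citet{mhammedi2021} make a learner monotone with high probability by testing each candidate. Mhammedi's guarantees need no parametric model, but they contain a per-period term of order at least $\log(\epsilon^{-1}\log t)/t$. In regular models we replace this logarithm by its square root and show that no further improvement is possible. This settles, for such models, the question of a tradeoff between monotonicity and speed raised in \citet{viering2021}. Monotonicity of the \emph{expected} curve is a different requirement, which maximum likelihood can already satisfy \citep{sellke2025}. \citet{bousquet2022} obtain it for classifiers by adding noise and withdrawing the noise over time. The idea of degrading a predictor on purpose is theirs. We use it along individual trajectories and find its optimal size.

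The unconstrained $\frac d2\log T$ law, and converses valid for most parameters, come from \citet{rissanen1986} and \citet{clarke1990}. Our control problem resembles the finite-fuel problem of \citet{bather1967}, and we express it through stationary laws as in \citet{manne1960}. The new step is to show that every safe learner obeys a fuel constraint, whether or not it was designed with one.

\section{Problem Setup}
\label{sec:setup}

Observations $Z_1,Z_2,\dots$ are i.i.d.\ from $P_\theta$, where $\theta$ lies in a closed ball $\Theta\subset\mathbb R^d$. A policy $\pi\in\Pi$ has value $V_\theta(\pi)$. Let $\pi_\theta$ be an optimal policy and put $\ell_\theta(\pi)=V_\theta(\pi_\theta)-V_\theta(\pi)$. A \emph{deployment} $p$ is a finitely supported distribution on $\Pi$, that is, a split of traffic among policies. Both $V_\theta$ and $\ell_\theta$ extend linearly to deployments.

A meta-policy chooses $p_t$ from $Z_1,\dots,Z_t$ and an independent random seed. Deployments do not affect the data. The regret and the number of unsafe updates are
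\[
\Reg_T=\sum_{t=1}^T\ell_\theta(p_t),\qquad
N_T=\sum_{t=2}^T\one\{V_\theta(p_t)<V_\theta(p_{t-1})\}.
\]
A meta-policy is \emph{$\epsilon$-safe} if $\E_\theta N_T\le\epsilon$ for all $\theta\in\Theta$. Minimizing $\E_\theta\Reg_T$ is the same as maximizing expected cumulative value. All limits are taken as $T\to\infty$ with, for some fixed $a_0>0$,
\begin{equation}\label{eq:regime}
T^{-a_0}\le\epsilon=\epsilon_T=o(\log T),\qquad L=\log(e+\epsilon^{-1}\log T).
\end{equation}
Thus $L\to\infty$, $L=O(\log T)$ and $\epsilon\sim e^{-L}\log T$. Fixed budgets are included.

\begin{assumption}[Regular model]\label{asm:model}
The family is differentiable in quadratic mean at interior points, with score $S_\theta$. Its Fisher information $J_\theta$ is positive definite and Lipschitz on $\Theta$. Uniformly in $\theta$, the variable $\log(dP_\theta/dP_{\theta+h})$ has $P_\theta$-mean $\frac12h^\top J_\theta h+o(|h|^2)$ and variance $O(|h|^2)$. There is a $\Theta$-valued estimator $\hth(t)$ such that, at interior points,
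\[
\sqrt t\,(\hth(t)-\theta)=t^{-1/2}J_\theta^{-1}\textstyle\sum_{i\le t}S_\theta(Z_i)+o_P(1).
\]
For every $\delta>0$ there are $c_\delta,C_\delta>0$ such that, for all $\theta$, all $t$ and $0\le x\le c_\delta t$,
\[
\P_\theta\big(t\,|J_\theta^{1/2}(\hth(t)-\theta)|^2>2x\big)\le C_\delta e^{-(1-\delta)x}.
\]
\end{assumption}

\begin{assumption}[Curvature and margin]\label{asm:value}
Values and optimal policies are defined on an open ball $\Theta^+\supset\Theta$, and each map $\vartheta\mapsto\ell_\vartheta(\pi)$ is $C^2$ there. The matrix $H_\theta=\nabla^2_\vartheta\ell_\vartheta(\pi_\theta)|_{\vartheta=\theta}$ is nonzero and Lipschitz in $\theta$. For $j=1,2$ and all $\pi,\theta,\vartheta$,
\[
\|\nabla^j_\vartheta\ell_\vartheta(\pi)-\nabla^j_\vartheta\ell_\vartheta(\pi_\theta)\|^2\le C\,\ell_\theta(\pi).
\]
\end{assumption}

The last condition says that nearly optimal policies have nearly the same value function. Appendix~\ref{app:models} verifies both assumptions for treatment assignment with linear effects, with $\Pi$ the class of all measurable rules. The problem enters our results only through the positive semidefinite matrix
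\[
M_\theta=J_\theta^{-1/2}H_\theta J_\theta^{-1/2}.
\]

\section{Proposed Algorithm}
\label{sec:alg}

We first define a control problem, and then turn its solutions into meta-policies.

\subsection{Reserve Control Reformulation}

This paragraph is motivation only. Take $J_\theta=I$ and split traffic evenly between $\pi_{a+b}$ and $\pi_{a-b}$. At a nearby parameter $\vartheta$ the loss is about $\frac12(\vartheta-a)^\top M(\vartheta-a)+v$, where $v=\frac12b^\top Mb$ is the reserve. An update from $(a,v)$ to $(a',v')$ at time $t'$ must be harmless for parameters within $\sqrt{2L/t'}$ of the estimate. To leading order this requires
\[
v-v'\ge\sqrt{2L/t'}\;|M(a'-a)|.
\]
Let $t'=\rho t$, and rescale to the lag $u=\sqrt t(\hth(t)-a)$ and the reserve $y=tv/\sqrt{2L}$. With $\xi$ the standardized change in the estimate, the requirement becomes
\begin{equation}\label{eq:cone}
\big|M\big(u'-\sqrt\rho\,u-\sqrt{\rho-1}\,\xi\big)\big|\le\rho y-y'.
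\end{equation}

For $\rho>1$, call a law of $(u,y,\xi,u',y')$ \emph{feasible} if $y\ge0$, the pair $(u',y')$ has the same law as $(u,y)$, the vector $\xi\sim\mathcal N(0,I_d)$ is independent of $(u,y)$, and \eqref{eq:cone} holds almost surely. These conditions are linear in the law. Define
\[
\kappa_\rho(M)=\inf\{\E y:\text{ the law is feasible}\}.
\]

\begin{proposition}[Safety constant]\label{prop:kappa}
For nonzero $M\succeq0$, the limit $\kappa(M)=\lim_{\rho\downarrow1}\kappa_\rho(M)$ exists. With $r=\|M\|_F^2/\|M\|_{\mathrm{op}}^2$ and a universal constant $C$,
\[
1\le\frac{\kappa(M)}{\|M\|_F}\le\min\Big\{4.1,\ 1+C\sqrt{\log(er)/r}\Big\}.
\]
\end{proposition}

So $\kappa$ is always comparable to the Frobenius norm, and approaches it when many directions matter.

\subsection{Tested Deployment}

The algorithm acts at checkpoints $t_0=1$ and $t_{k+1}=\lceil\rho t_k\rceil$. Write $\hth_k=\hth(t_k)$, $\hat J_k=J_{\hth_k}$ and $L_k=\log(e+k/\epsilon)$.

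\paragraph{Step 1: Proposing a Candidate}
A \emph{controller} reads the innovations
\begin{equation}\label{eq:zeta}
\zeta_k=\sqrt{t_k/(\rho-1)}\;\hat J_{k-1}^{1/2}(\hth_k-\hth_{k-1})
\end{equation}
and outputs a state $(u_k,y_k)$. Appendix~\ref{app:ctrl} builds a finite list of controllers from nearly optimal feasible laws. Let $a_k$ be the projection of $\hth_k-\hat J_k^{-1/2}u_k/\sqrt{t_k}$ onto $\Theta$. Let $v_k=\min\{\bar v,\ y_k\sqrt{2L_k}/t_k\}$, where $\bar v$ is a small constant. Choose a top eigenvector $b_k$ of $H_{a_k}$, scaled so that $\frac12b_k^\top H_{a_k}b_k=v_k$. The candidate $c_k$ is the even split between $\pi_{a_k+b_k}$ and $\pi_{a_k-b_k}$.

\paragraph{Step 2: Testing the Candidate}
Let
\[
\mathcal C_k=\{\vartheta\in\Theta:\sqrt{t_k}\,|J_\vartheta^{1/2}(\hth_k-\vartheta)|\le x_k\},
\]
where $x_k\ge0$ is the smallest radius with $\sup_\theta\P_\theta(\theta\notin\mathcal C_k)\le e^{-L_k}L_k^{-2}$. The candidate replaces the incumbent if it is at least as good at every point of $\mathcal C_k$.

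\begin{algorithm}[h]
\caption{Safe Deployment with a Reserve}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Budget $\epsilon$; ratio $\rho$; list of controllers.
\FOR{$k=0,1,2,\dots$}
\STATE If $k$ is a perfect square, select the controller assigned to $M_{\hth_k}$ and restart it.
\STATE Obtain $(u_k,y_k)$ from the controller and form $c_k$.
\STATE Deploy $c_k$ if $k=0$ or if $V_\vartheta(c_k)\ge V_\vartheta(p_{t_k-1})$ for all $\vartheta\in\mathcal C_k$.
\STATE Keep the current deployment through period $t_{k+1}-1$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm needs neither the horizon nor historical learning trajectories.

\section{Theoretical Analysis}
\label{sec:theory}

We state the attainable regret, its converse, and the effect of dimension. The proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}[Attainable regret]\label{thm:upper}
Let Assumptions~\ref{asm:model} and~\ref{asm:value} hold and let $\delta>0$. There is a choice of $\rho$ and of controllers for which Algorithm~\ref{alg:main} is $\epsilon$-safe for every $\epsilon$ and $T$ and, under \eqref{eq:regime}, satisfies
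\[
\limsup_{T\to\infty}\frac{\E_\theta\Reg_T}{\sqrt{2L}\,\log T}\le\kappa(M_\theta)+\delta
\qquad\text{at every interior }\theta.
\]
\end{theorem}

No converse can hold at every parameter, since always deploying $\pi_{\theta_0}$ is safe and has no regret at $\theta_0$. We therefore draw $\theta$ uniformly from $\Theta$ and write $\P$ for the joint law.

\begin{theorem}[Converse]\label{thm:lower}
Under the same assumptions, take any sequence of meta-policies with $\P(N_T>\epsilon)\le\epsilon$. For every $\delta>0$,
\[
\P\Big(N_T\le\epsilon\ \text{ and }\ \Reg_T\le(\kappa(M_\theta)-\delta)\sqrt{2L}\,\log T\Big)\longrightarrow0.
\]
\end{theorem}

For $\epsilon<1$ the hypothesis asks only that the learning curve be monotone with probability $1-\epsilon$, which is weaker than $\epsilon$-safety. For $\epsilon\ge1$ the hypothesis is empty. The theorem then relates the realized regret of an arbitrary learner to its realized number of unsafe updates.

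\begin{corollary}[Price of safety]\label{cor:main}
Under the same assumptions:
\begin{enumerate}
\item[(a)] For every $\delta>0$, any sequence of $\epsilon$-safe meta-policies has $\E_\theta\Reg_T\ge(\kappa(M_\theta)-\delta)\sqrt{2L}\log T$ outside a set of parameters whose volume tends to zero.
\item[(b)] For any meta-policies, any constant $C_0$ and any $n_T=o(\log T)$, we have $\P(\Reg_T\le C_0\log T,\ N_T\le n_T)\to0$.
\item[(c)] Take any meta-policy that does not depend on $T$. Almost surely, either it makes infinitely many unsafe updates or
\[
\limsup_{T\to\infty}\frac{\Reg_T}{\log T\sqrt{2\log\log T}}\ge\kappa(M_\theta).
\]
\end{enumerate}
\end{corollary}

Part (a) matches Theorem~\ref{thm:upper}, including the constant. Part (b) shows that a learner with logarithmic regret must regress at a positive rate per doubling of its data. Safety therefore changes the order of the regret. Additional safety is cheap, however: dividing the regret by $\log T$ and squaring, a tenfold cut in the budget adds only $2\kappa^2\log10$ to the leading-order expression.

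These results fix the dimension. The next one lets it grow with $L$.

\begin{theorem}[Phase transition]\label{thm:dim}
Let $Z_t\sim\mathcal N(\theta,I_d)$ with $\theta\in\mathbb R^d$, let $\Pi=\mathbb R^d$, and let $\ell_\theta(a)=\frac12|a-\theta|^2$. Assume \eqref{eq:regime} and $2L/d\to z^2$ with $0<z<\infty$. Then
\[
\inf_{\epsilon\text{-safe}}\ \sup_\theta\ \E_\theta\Reg_T\sim
\begin{cases}
(d/2+L)\log T,& z\le1,\\
\sqrt{2dL}\,\log T,& z\ge1.
\end{cases}
\]
\end{theorem}

When $z\le1$, the estimation error shrinks predictably enough to pay for updates by itself. Our construction then deploys a single moving average of past estimates, and the added cost is linear in $\log(1/\epsilon)$, as in the diffusion model. When $z>1$ it holds a reserve and the square-root law takes over.

\section{Conclusion}

In regular parametric problems, the least regret compatible with a budget on unsafe updates is $(\kappa(M_\theta)+o(1))\sqrt{2L}\log T$. It is attained by holding back a known amount of value and releasing it as the estimate moves.

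Several questions remain. We characterize $\kappa$ by a linear program and bound it, but we have no closed form at finite rank. The results are asymptotic and assume a correctly specified model. We also assume, as \citet{zhou2026} do, that deployments leave the data stream unchanged.

\appendix
\section*{Appendices}
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Discussion: Models covered}
\label{app:models}

\paragraph{Gaussian means.} Let $Z_t\sim\mathcal N(\theta,I_d)$ and $\ell_\theta(a)=\frac12(a-\theta)^\top M(a-\theta)$, with $M\succeq0$ nonzero. The sample mean projected onto $\Theta$ satisfies Assumption~\ref{asm:model}. Assumption~\ref{asm:value} holds because $|M(a-\theta)|^2\le2\|M\|_{\mathrm{op}}\ell_\theta(a)$. Here $M_\theta=M$.

\paragraph{Treatment assignment.} Let $X$ have a known, smooth, compactly supported density $f$, and put $\phi(x)=(1,x)$. Treatment $A$ is a fair coin, and
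\[
Y=\beta^\top\phi(X)+(A-\tfrac12)\gamma^\top\phi(X)+\mathcal N(0,\sigma^2),
\]
with $\sigma$ known and $\theta=(\beta,\gamma)$. Suppose that $\{x:\gamma^\top\phi(x)=0\}$ is a hyperplane meeting $\{f>0\}$ for all $\theta$ in the closure of $\Theta^+$.

The information $J$ is constant, and the log-likelihood ratio has the required moments. Given the design, least squares is $\mathcal N(\theta,(tJ_t)^{-1})$, where $J_t$ is the empirical information. By Hoeffding's inequality, $J_t\succeq(1-\delta)J$ except with probability exponentially small in $t$. Projecting onto $\Theta$ in the $J$-norm gives Assumption~\ref{asm:model}.

Values are affine in $\theta$. Every $\ell_\theta(\pi)$ therefore has the same Hessian, that of $\frac12\E|\gamma^\top\phi(X)|$. Its $\gamma$-block is the integral of $\phi\phi^\top f$ over the hyperplane, divided by the norm of the slope, so it is smooth and nonzero. The gradient difference in Assumption~\ref{asm:value} is at most $Cq$, where $q=\P(\pi(X)\ne\pi_\theta(X))$. Since $\P(|\gamma^\top\phi(X)|\le s)\le Cs$, we have $\ell_\theta(\pi)\ge\sup_s s(q-Cs)=q^2/(4C)$. This gives Assumption~\ref{asm:value}.

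\section{Additional details for Section~\ref{sec:alg}}

Write $F=\|M\|_F$ and $w=Mu$. Then \eqref{eq:cone} reads
\begin{equation}\label{eq:wcone}
|w'-\sqrt\rho\,w-\sqrt{\rho-1}\,M\xi|\le\rho y-y'.
\end{equation}
Conversely, if $w,w'\in\mathbb R^d$ satisfy \eqref{eq:wcone}, then $u=M^+w$ and $u'=M^+w'$ satisfy \eqref{eq:cone}, because $MM^+$ is an orthogonal projection. We may thus use either form, and may take $u$ in the range of $M$.

\subsection{Bounds at a fixed ratio}

\begin{lemma}\label{lem:bounds}
(a) A feasible law with $\E y<\infty$ has $(\sqrt\rho-1)\E|w|\le\rho\E y+\sqrt{\rho-1}\,F$.
(b) $F/\sqrt\rho\le\kappa_\rho(M)\le2F\sqrt{\rho/(\rho-1)}$.
(c) For $\rho=e^{1/\sqrt r}$, we have $\kappa_\rho(M)\le(1+C\sqrt{\log(er)/r})F$.
(d) $\kappa_\rho$ is lower semicontinuous in $M$.
\end{lemma}

\begin{proof}
We use the following fact. If $A$ and $A'$ have the same law, $A'-A\ge B$ and $\E B^-<\infty$, then $\E B\le0$. To see it, truncate $A$ and $A'$ to $[-n,n]$ and apply Fatou's lemma to their difference, which has mean zero and is at least $-B^-$. Taking $A=|w|$ and $B=(\sqrt\rho-1)|w|-\rho y-\sqrt{\rho-1}|M\xi|$ gives (a).

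\emph{Lower bound in (b).} Adding a small constant to $y$ and $y'$ preserves feasibility, so assume that $y$ is bounded away from zero. Put
\[
U(w,y)=\frac{|w|^2}{y}-y=\max_{a}\big\{2\langle a,w\rangle-(1+|a|^2)y\big\}.
\]
Since $2|a|\le1+|a|^2$, \eqref{eq:wcone} implies $U(w',y')\ge U(\sqrt\rho\,w+\sqrt{\rho-1}M\xi,\rho y)$. Subtract $U(w,y)$ from both sides. The right side is then integrable by (a), so the fact gives $F^2\E[1/y]/\rho\le\E y$. Jensen's inequality yields $\E y\ge F/\sqrt\rho$.

\emph{Upper bounds.} Take i.i.d.\ standard normal $\xi_k$, a stationary Gaussian sequence $\tilde u_k$ driven by them, and a constant $y_0$. Start at $(\tilde u_0,y_0)$. At step $k$, jump to $(\tilde u_k,y_0)$ if \eqref{eq:cone} allows it. Otherwise go from $(u,y)$ to $(\sqrt\rho\,u+\sqrt{\rho-1}\,\xi_k,\rho y)$. Let $p_i$ be the probability that a state started at $(\tilde u_{k-i},y_0)$, and left alone since, cannot jump at step $k$. Then
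\[
\E y_k\le y_0\Big(1+\sum_{i\ge1}\rho^ip_i\Big).
\]
If the sum is finite, the states are tight. Any weak limit of the time-averaged one-step laws is then feasible, so the right side bounds $\kappa_\rho$.

For $\tilde u_k=0$ we have $p_i=\P(|M\xi|^2>(\rho^i-1)y_0^2)$. Hence $\sum_i(\rho^i-\rho^{i-1})p_i\le F^2/y_0^2$, and optimizing $y_0$ completes (b).

For (c), take $\tilde u_k=(\sqrt\rho\,\tilde u_{k-1}+\sqrt{\rho-1}\,\xi_k)/\sqrt{2\rho-1}\sim\mathcal N(0,I_d)$. The one-step jump is $-(\sqrt{2\rho-1}-1)\tilde u_k$. The $i$-step jump is therefore isotropic Gaussian with standard deviation at most $(\rho-1)\sum_{l<i}\rho^{l/2}$. The reserve available for it is $y_0(\rho-1)\sum_{l<i}\rho^l$. The second sum is at least $\rho^{(i-1)/4}$ times the first, so $p_i\le\P(|M\xi|>y_0\rho^{(i-1)/4})$. Gaussian concentration gives $\P(|M\xi|>(1+s)F)\le e^{-rs^2/2}$. With $y_0=(1+\sqrt{(\log r)/r})F$ we obtain $p_i\le r^{-1/2}e^{-(i-1)^2/32}$. Since $\rho\le e$, this proves (c).

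Finally, let $M_n\to M$. By (a) and (b), nearly optimal laws for $M_n$ are tight in the coordinates of \eqref{eq:wcone}. Their limits are feasible for $M$, and Fatou's lemma gives (d).
\end{proof}

\subsection{Construction of the controllers}
\label{app:ctrl}

Given inputs $\zeta_k$, states $(u_k,y_k)$ and a matrix $M'$, say that $j$ \emph{survives} $k=j+i$ if
\begin{equation}\label{eq:survive}
\rho^iy_j-y_k\le\Big|M'\Big(u_k-\rho^{i/2}u_j-\sqrt{\rho-1}\sum_{j<l\le k}\rho^{(k-l)/2}\zeta_l\Big)\Big|.
\end{equation}
Define the cost $\Lambda_j=y_j\sum_{i\ge0}\rho^i\one\{j\text{ survives }j+1,\dots,j+i\}$.

\begin{lemma}\label{lem:ctrl}
Fix $\rho$, $M$ and $\eta>0$. There are a neighborhood $\mathcal U$ of $M$, an integer $n$, and a randomized nonanticipating controller that restarts every $n$ steps, such that:
\begin{enumerate}
\item[(a)] $0<c\le y_k\le C$ and $|u_k|\le C\big(1+\sum_{k-n<l\le k}(|\zeta_l|+|\xi_l'|)\big)$, where the $\xi'_l$ are private standard normal vectors;
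\item[(b)] the law of any finite stretch of states is continuous in the inputs, in total variation;
\item[(c)] for i.i.d.\ standard normal inputs and $M'\in\mathcal U$, the average of $\E\Lambda_j$ over a cycle is at most $\kappa_\rho(M')+\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(I) An ideal controller.} Take a small $\delta>0$ and a feasible law with $\E y\le\kappa_\rho(M)+\delta$. Add $\delta$ to $y$ and $y'$, so that $y\ge\delta$ and \eqref{eq:cone} is strict. The conditional law of $(u',y')$ given $(u,y,\xi)$ defines a Markov chain $X_k=(u_k,y_k)$, driven by i.i.d.\ $\xi_k$, with stationary law $\mu$.

Choose a bounded set $\mathcal B$ with $\mu(\mathcal B)\ge1/(1+\delta)$. A cycle draws $X_0$ from $\mu(\cdot\mid\mathcal B)$ and runs the chain up to $X_{n-1}$. Every state then has law at most $(1+\delta)\mu$. For now take $\zeta_k=\xi_k$ and $M'=M$. By strictness, $\Lambda_j=y_j$ except at the last index of a cycle.

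\textbf{(II) The last state of a cycle.} Let $j=n-1$. We claim that $\E[|w_j|^2/y_j]=o(n)$. Continue the chain without restarting, and let $\tau\ge j$ be its first visit to $\mathcal B$ from $j$ on. It is finite by Poincar\'e recurrence. Let $m_l$ be the left side of \eqref{eq:wcone} at step $l$. Unrolling the recursion gives
\[
|w_j|\le C+C\sum_{l>j}\rho^{-(l-j)/2}|\xi_l|+\sum_{j<l\le\tau}\rho^{-(l-j)/2}m_l.
\]
Since $m_l\le\rho y_{l-1}-y_l$, we have $\sum_{l>j}\rho^{-(l-j)}m_l\le y_j$. By Cauchy--Schwarz, the square of the last sum in the display is at most $\rho y_j\sum_{j\le l<\tau}y_l$.

If $X_l\in\mathcal B$, let $W_l$ be the sum of $y$ from time $l$ until just before the next visit to $\mathcal B$. Otherwise let $W_l=0$. We have shown that $\E[|w_j|^2/y_j]\le C+C\,\E\max_{l<n}W_l$. For the two-sided stationary chain the $W_l$ are identically distributed, and Kac's argument gives
\[
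\E W_0=\sum_{i\ge0}\E[y_0;\text{ the last visit to }\mathcal B\text{ up to time }0\text{ is at }-i]\le\E y_0.
\]
The maximum of $n$ identically distributed integrable variables has mean $o(n)$. Conditioning on $X_0\in\mathcal B$ costs a factor of at most $1+\delta$, and the claim follows.

\textbf{(III) The cost of a restart.} If $j=n-1$ survives $k=j+i$, then
\[
\rho^iy_j\le\max\big\{3(y_k+|w_k|),\ 9|w_j|^2/y_j,\ 9|M\xi^{(i)}|^2/\delta\big\},
\]
where $\xi^{(i)}$ is a standard normal combination of $\xi_{j+1},\dots,\xi_k$. The first and third entries are independent of $y_j$. Their tails are at most $1+\delta$ times those of fixed integrable variables. Also $\sum_i\rho^iy\,\one\{\rho^iy\le x\}\le\rho x/(\rho-1)$ for all $x,y>0$. Hence $\E\Lambda_{n-1}=o(n)$. For small $\delta$ and then large $n$, the cycle average is below $\kappa_\rho(M)+\eta/2$.

\textbf{(IV) Smoothing.} Drive the chain with $\xi_k=\sqrt{1-\sigma^2}\,\zeta_k+\sigma\xi_k'$. Given the inputs, these vectors have Gaussian densities that vary continuously, which proves (b). It also follows that \eqref{eq:cone} holds almost surely within a cycle for any inputs. Iterating it from $\mathcal B$ proves (a).

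For standard normal inputs, hold the chain fixed and write $\zeta_k=\sqrt{1-\sigma^2}\,\xi_k+\sigma\xi_k''$ with independent standard normal $\xi_k''$. Let $(\sigma,M')\to(0,M)$. Condition \eqref{eq:survive} is closed, and by (a) its probability is at most $C\rho^{-2i}$ uniformly. So the upper limit of $\E\Lambda_j$ is at most its ideal value. Choosing $\sigma$ and $\mathcal U$ small and using Lemma~\ref{lem:bounds}(d) proves (c).
\end{proof}

For each $M$ in the compact set $\{M_\theta:\theta\in\Theta\}$, take a smaller neighborhood whose closure lies in the interior of $\mathcal U$. Finitely many of these cover the set. Algorithm~\ref{alg:main} assigns to a matrix the controller of the first one that contains it.

\section{Proofs for Section~\ref{sec:theory}}
\label{app:proofs}

We prove both bounds at a fixed $\rho$ and then let $\rho\downarrow1$. Constants may depend on the model, $\rho$, $\delta$ and the controllers, but not on $T$ or $\epsilon$. Symbols $J,H,M$ without subscripts refer to the true $\theta$.

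\subsection{Local expansions}

Since $\Theta$ is bounded, Assumption~\ref{asm:model} gives, for all $x\ge0$,
\begin{equation}\label{eq:tail}
\P_\theta(t|\hth(t)-\theta|^2>x)\le Ce^{-cx}.
\end{equation}
The map $\vartheta\mapsto\ell_\vartheta(\pi_\theta)$ is minimized at $\theta$, so its gradient vanishes there and $H_\theta\succeq0$. Assumption~\ref{asm:value} and Jensen's inequality give, for every deployment $p$,
\begin{equation}\label{eq:selfbound}
|\nabla\ell_\theta(p)|+\|\nabla^2\ell_\theta(p)-H_\theta\|\le C\sqrt{\ell_\theta(p)}.
\end{equation}
In particular $\theta\mapsto\sqrt{\ell_\theta(p)}$ is Lipschitz. With $\omega=\sqrt{\ell_\theta(p)}+|h|$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\begin{aligned}
\nabla\ell_{\theta+h}(p)&=\nabla\ell_\theta(p)+H_\theta h+O(|h|\omega),\\
\ell_{\theta+h}(p)&=\ell_\theta(p)+\langle h,\nabla\ell_\theta(p)\rangle+\tfrac12h^\top H_\theta h+O(|h|^2\omega).
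\end{aligned}
\end{equation}
Expanding $\pi_a$ around $a$ yields
\begin{equation}\label{eq:plug}
\ell_\vartheta(\pi_a)=\tfrac12(\vartheta-a)^\top H_a(\vartheta-a)+O(|\vartheta-a|^3).
\end{equation}

\subsection{Upper bound at a fixed ratio}

\begin{lemma}\label{lem:upper}
With the controllers of Lemma~\ref{lem:ctrl}, Algorithm~\ref{alg:main} is $\epsilon$-safe, and at interior $\theta$,
\[
\limsup\frac{\E_\theta\Reg_T}{\sqrt{2L}\log T}\le\frac{\rho-1}{\log\rho}\,(\kappa_\rho(M_\theta)+\eta).
\]
\end{lemma}

\begin{proof}
\textbf{(I) Safety.} An update at checkpoint $k$ can be unsafe only if $\theta\notin\mathcal C_k$. Hence
\[
\E_\theta N_T\le\sum_{k\ge1}e^{-L_k}L_k^{-2}\le\epsilon\int_e^\infty\frac{ds}{s\log^2s}=\epsilon.
\]

\textbf{(II) Crude bounds.} Let $K\sim\log T/\log\rho$ index the last checkpoint up to $T$. Put $k_*=\lceil K/L+3\log L/\log\rho\rceil$. For all $k\le K$, \eqref{eq:tail} gives $x_k^2\le CL$. For $k_*\le k\le K$ we have $t_k\ge L^3$, $L_k\sim L$ and, by Assumption~\ref{asm:model}, $x_k\le(1+o(1))\sqrt{2L}$.

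Let $Q_k=1+|u_k|^2+t_k|\hth_k-\theta|^2$. Each moment of $Q_k$ is bounded uniformly in $k$, by \eqref{eq:tail} and Lemma~\ref{lem:ctrl}(a). Also $t_k|a_k-\theta|^2\le CQ_k$ and $|b_k|^2\asymp v_k$. For small $\bar v$ we have $a_k\pm b_k\in\Theta^+$, and for all $\vartheta\in\Theta$,
\begin{equation}\label{eq:cand}
cv_k\le\ell_\vartheta(c_k)\le C(v_k+|\vartheta-a_k|^2).
\end{equation}
The upper bound holds because $\sqrt\ell$ is Lipschitz. For the lower bound, \eqref{eq:taylor} shows that the two gradients $\nabla\ell_{a_k}(\pi_{a_k\pm b_k})$ differ by at least $c|b_k|$. Assumption~\ref{asm:value} bounds the same difference by $C\sqrt{\ell_\vartheta(c_k)}$.

After checkpoint $k$, some $\vartheta\in\mathcal C_k$ has $\ell_\vartheta(p_{t_k})\le\ell_\vartheta(c_k)$. Therefore $t_k\ell_\theta(p_{t_k})\le C(L+Q_k)$. A candidate whose last checkpoint in service is $k$ thus causes total regret at most $C(L+Q_k)$. These last checkpoints are distinct. So the candidates $c_j$ with $j<k_*$ contribute $O(Lk_*+K)=o(K\sqrt L)$ in expectation.

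\textbf{(III) Rejections.} For $k_*\le j<k\le K$, let $R_{jk}$ be the event that $\ell_\vartheta(c_j)\le\ell_\vartheta(c_k)$ for some $\vartheta\in\mathcal C_k$. It must occur if $c_j$ is retained at checkpoint $k$. On $R_{jk}$, \eqref{eq:cand} gives $t_k/t_j\le C(L+Q_k)$.

Suppose in addition that $Q_j+Q_k\le L^{1/4}$. Then $\vartheta$, $a_j\pm b_j$ and $a_k\pm b_k$ all lie within $C\sqrt{L/t_j}$ of $\theta$. By \eqref{eq:plug} and $t_j\ge L^3$,
\[
\ell_\vartheta(c_l)=\tfrac12(\vartheta-a_l)^\top H(\vartheta-a_l)+v_l+O(1/t_j),\qquad l\in\{j,k\}.
\]
It follows that $v_j-v_k\le(\vartheta-\theta)^\top H(a_j-a_k)+O(L^{1/4}/t_j)$. Since $|J^{1/2}(\vartheta-\theta)|\le(1+o(1))\sqrt{2L/t_k}$, we get
\begin{equation}\label{eq:reject}
\frac{t_k}{t_j}(y_j-o(1))-y_k\le(1+o(1))\sqrt{t_k}\,|MJ^{1/2}(a_j-a_k)|.
\end{equation}
The right side is at most $C\sqrt{(t_k/t_j)(Q_j+Q_k)}$, so $t_k/t_j\le C(Q_j+Q_k)$. Combining the two cases, $R_{jk}$ always implies
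\begin{equation}\label{eq:ui}
\rho^{k-j}\le C(Q_j+Q_k)^4.
\end{equation}

\textbf{(IV) Summing over candidates.} The regret caused by $c_j$ is at most
\[
\sum_{k=j}^K(t_{k+1}-t_k)\,\ell_\theta(c_j)\,\one\{R_{j,j+1}\cap\dots\cap R_{jk}\}.
\]
Divide by $(\rho-1)\sqrt{2L}$. The coefficient of the indicator with $k=j+i$ is at most $C\rho^iQ_j$, and for fixed $i$ it equals $\rho^iy_j+o_P(1)$. By \eqref{eq:ui} this term has mean at most $C\rho^{-i}$. We may therefore pass to the limit term by term, and discard any $o(K)$ indices $j$.

Discard those within $K^{1/4}$ of a perfect square. For the others, the selected controller has $M_\theta\in\mathcal U$ with probability tending to one, and it was selected at a time that is $o(t_j)$. Successive differences of a running mean are uncorrelated. By efficiency and the central limit theorem, the innovations in a fixed window around $j$ thus converge to i.i.d.\ standard normals, independently of the selection. By Lemma~\ref{lem:ctrl}(b) they converge jointly with the states. Moreover,
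\[
\sqrt{t_k}J^{1/2}(a_j-a_k)=u_k-\rho^{i/2}u_j-\sqrt{\rho-1}\sum_{j<l\le k}\rho^{(k-l)/2}\zeta_l+o_P(1).
\]
So \eqref{eq:reject} becomes the closed condition \eqref{eq:survive} with $M'=M_\theta$. The portmanteau theorem and Lemma~\ref{lem:ctrl}(c) give
\[
\E_\theta\Reg_T\le(\rho-1)\sqrt{2L}\,K\,(\kappa_\rho(M_\theta)+\eta+o(1)).\qedhere
\]
\end{proof}

\subsection{Lower bound at a fixed ratio}

\begin{lemma}\label{lem:lower}
In the setting of Theorem~\ref{thm:lower}, for $\rho>1$ and $0<\delta<1/8$, the event
\[
A_T=\Big\{N_T\le\epsilon,\ \Reg_T\le(1-8\delta)\frac{1-1/\rho}{\log\rho}\,\kappa_\rho(M_\theta)\sqrt{2L}\log T\Big\}
\]
has probability tending to zero.
\end{lemma}

\begin{proof}
We use one parameter, one infinite data sequence and one seed for all $T$. In this proof $t_k=\lceil T^\delta\rho^k\rceil$ and $K=\lfloor(1-\delta)\log T/\log\rho\rfloor$. Block $k$ is $(t_{k-1},t_k]$, for $1\le k\le K$. Define $\hth_k$, $\hat J_k$ and $\zeta_k$ on this grid as in Section~\ref{sec:alg}, and let $q_k=p_{t_k}$. Let $\F_k$ be generated by the seed and the first $t_k$ observations.

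Put $s_k=\sqrt{2L/t_k}$ and $\chi_k(\vartheta)=\hat J_k^{1/2}(\vartheta-\hth_k)/s_k$. For $\mathbf e$ in a finite $\delta$-net of the unit sphere and $i=1,2,3$, let
\[
B^i_{k,\mathbf e}=\{\vartheta\in\Theta:|\chi_k(\vartheta)-(1-\delta)\mathbf e|\le i\delta\}.
\]
Call block $k$ \emph{exposed} if, for some $\mathbf e$, we have $V_\vartheta(q_k)<V_\vartheta(q_{k-1})$ at every $\vartheta\in B^3_{k,\mathbf e}$. This event belongs to $\F_k$.

\textbf{(I) Each ball has enough posterior mass.} Put $\beta=e^{-(1-\delta/2)L}$. Fix $k$ and $\mathbf e$, and let $E$ be the event that $\P(\theta\in B^1_{k,\mathbf e}\mid\F_k)<\beta$. Then $\P(E,\theta\in B^1_{k,\mathbf e})\le\beta$.

Let $\theta'=\theta+(1-\delta)s_kJ_\theta^{-1/2}\mathbf e$. It lies in $\Theta$ except for a set of $\theta$ of volume $O(s_k)=O(1/L)$. Under $\P_\theta$ it then lies in $B^1_{k,\mathbf e}$ with probability $1-O(1/L)$, by \eqref{eq:tail}. The log-likelihood ratio of $\theta$ to $\theta'$ on $t_k$ observations has mean $((1-\delta)^2+o(1))L$ and variance $O(L)$. Chebyshev's inequality gives
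\[
\P_\theta(E)\le e^{(1-\delta)L}\,\P_{\theta'}(E,\ \theta'\in B^1_{k,\mathbf e})+O(1/L).
\]
For large $T$, the map $\theta\mapsto\theta'$ has a $2$-Lipschitz inverse. Integrating over $\theta$ yields $\P(E)\le2^de^{(1-\delta)L}\beta+O(1/L)=O(1/L)$.

\textbf{(II) Few blocks are exposed.} Harm is not observable, so we replace $\theta$ by a later estimate. Let $D_k=\{|\chi_k(\hth_{k+m})-\chi_k(\theta)|>\delta\}$. By \eqref{eq:tail}, a large constant $m$ gives $\P(D_k)\le e^{-2L}$. The count $N'=\sum_k\one\{D_k\}$ then has mean $O(\epsilon e^{-L})$, so $\P(N'>\epsilon)=o(\min\{1,\epsilon\})$.

Call $k$ \emph{regular} if every $B^1_{k,\mathbf e}$ has posterior mass at least $\beta$ and $\P(D_k\mid\F_k)\le\beta/2$. By (I) and Markov's inequality, the expected number of irregular blocks is $O(K/L)$.

For an exposed regular block, take the first $\mathbf e$ that exposes it and let $E_k=\{\hth_{k+m}\in B^2_{k,\mathbf e}\}\in\F_{k+m}$. Then $\P(E_k\mid\F_k)\ge\beta/2$. On $E_k\setminus D_k$ we have $\theta\in B^3_{k,\mathbf e}$, so the block contains an unsafe update.

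Fix a residue class modulo $m$. Let $n$ count its exposed regular blocks, and let $\Sigma$ count those at which $E_k$ occurs. Then $\Sigma\le N_T+N'$. Put $\bar n=2\lfloor\epsilon\rfloor$. The part of $\Sigma$ accumulated before block $k$ is $\F_k$-measurable. Summing conditional probabilities until it exceeds $\bar n$ gives
\[
\tfrac\beta2\,\E[n\,\one\{\Sigma\le\bar n\}]\le\E\min\{\Sigma,\bar n+1\}\le3\epsilon.
\]
The last inequality is trivial for $\epsilon\ge1$. For $\epsilon<1$ it follows from $\P(\Sigma\ge1)\le\P(N_T\ge1)+\P(N'\ge1)$. Now $\Sigma\le\bar n$ whenever $N_T,N'\le\epsilon$, and $\epsilon/\beta=O(K/L)$. Hence, on $\{N_T\le\epsilon\}$, the number of exposed blocks is $O_P(K/L)$.

\textbf{(III) The reserve inequality.} Define the $\F_k$-measurable state and its true counterpart by
\begin{align*}
w_k&=\sqrt{t_k}\,\hat J_k^{-1/2}\nabla\ell_{\hth_k}(q_k),& y_k&=t_k\ell_{\hth_k}(q_k)/\sqrt{2L},\\
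\tilde w_k&=\sqrt{t_k}\,J^{-1/2}\nabla\ell_\theta(q_k),& \tilde y_k&=t_k\ell_\theta(q_k)/\sqrt{2L}.
\end{align*}
Call block $k$ \emph{good} if it is not exposed, contains no unsafe update, has $t_{k-1}\ell_\theta(q_{k-1})\le L^{5/4}$, and has $\sqrt{t_i}|\hth_i-\theta|\le\log L$ for $i=k-1,k$.

On a good block $t_k\ell_\theta(q_k)\le CL^{5/4}$ as well. After rescaling, all remainders in \eqref{eq:taylor} and all errors from replacing $\hat J_i$ by $J$ are $L^{O(1)}T^{-\delta/2}=o(1)$. For $i=k-1,k$ we obtain $|w_i|\le CL^{5/8}$ from \eqref{eq:selfbound}, and
\begin{equation}\label{eq:compare}
w_i=\tilde w_i+M\sqrt{t_i}J^{1/2}(\hth_i-\theta)+o(1),\qquad |y_i-\tilde y_i|=o(1)\,(1+|w_i|).
\end{equation}

Let $\Delta=\tilde w_k-\sqrt\rho\,\tilde w_{k-1}$ and choose $\mathbf e$ within $\delta$ of its direction. The block is not exposed, so some $\vartheta\in B^3_{k,\mathbf e}$ has $\ell_\vartheta(q_k)\le\ell_\vartheta(q_{k-1})$. The vector $J^{1/2}(\vartheta-\theta)/s_k$ is within $4\delta+o(1)$ of $\mathbf e$. Expand both losses around $\theta$ by \eqref{eq:taylor}. The quadratic terms cancel, leaving $\rho\tilde y_{k-1}-\tilde y_k\ge(1-6\delta)|\Delta|-o(1)$. By \eqref{eq:compare},
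\begin{equation}\label{eq:reserve}
\rho\tilde y_{k-1}-\tilde y_k\ge(1-6\delta)\,\big|w_k-\sqrt\rho\,w_{k-1}-\sqrt{\rho-1}\,M\zeta_k\big|-o(1).
\end{equation}

\textbf{(IV) The innovations are unpredictable.} Efficiency gives $\zeta_k=\sqrt{1-1/\rho}\;\alpha_k+\rho^{-1/2}\alpha_k'+o_P(1)$, where
\[
\alpha_k=\sqrt{t_{k-1}}\,\hat J_{k-1}^{1/2}(\theta-\hth_{k-1}),\qquad
\alpha_k'=\frac{J^{-1/2}\sum_{t_{k-1}<i\le t_k}S_\theta(Z_i)}{\sqrt{t_k-t_{k-1}}}.
\]
Given $\theta$ and $\F_{k-1}$, the vector $\alpha_k'$ is asymptotically standard normal.

For $\alpha_k$ we use the Bernstein--von Mises theorem \citep[Theorem~10.1]{vdv1998}. It assumes differentiability in quadratic mean with nonsingular information, uniformly consistent tests of $\theta$ against the complements of its neighborhoods, and a prior density that is continuous and positive at $\theta$. It concludes that the posterior, centered at an efficient estimator and scaled by $\sqrt t$, tends to $\mathcal N(0,J_\theta^{-1})$ in total variation, in $\P_\theta$-probability. The tests exist by \eqref{eq:tail}. So the law of $\alpha_k$ given $\F_{k-1}$ tends to $\mathcal N(0,I_d)$.

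These statements hold along any sequence $k=k(T)$. For bounded Lipschitz $\psi$, it follows that $\E[\psi(\zeta_k)\mid\F_{k-1}]\to\E\psi(\xi)$ in mean, uniformly in $k$. The law of large numbers for bounded martingale differences then gives, for bounded $\varphi$,
\begin{equation}\label{eq:indep}
\frac1K\sum_{k=1}^K\varphi(w_{k-1},y_{k-1})\big(\psi(\zeta_k)-\E\psi(\xi)\big)\to0\quad\text{in probability}.
\end{equation}

\textbf{(V) Tightness.} A block with no unsafe update contributes at least $(1-1/\rho-o(1))\sqrt{2L}\,\tilde y_k$ to the regret. On $A_T$, the sum of $\tilde y_k$ over such blocks is therefore at most $CK$, by Lemma~\ref{lem:bounds}(b). At most $\epsilon=O(K/L)$ blocks contain an unsafe update. So at most $CKL^{-3/4}$ indices have $t_k\ell_\theta(q_k)>L^{5/4}$. By (II) and \eqref{eq:tail}, at most $CKL^{-3/4}$ blocks fail to be good on $A_T$, apart from an event of probability $o(1)$.

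Suppose that $\P(A_T)$ stays bounded away from zero along a subsequence. This remains true after removing that event and imposing $\sum_k|\zeta_k|\le C_1K$ for a large $C_1$. Pass to a further subsequence on which \eqref{eq:indep} holds almost surely for a countable determining family of bounded Lipschitz pairs $(\varphi,\psi)$. Some outcome then satisfies all these limits and lies in infinitely many of the reduced events. Fix it, and restrict to those $T$.

The good blocks form $O(KL^{-3/4})$ runs. Each run starts with $\tilde y\le L^{3/4}$, so $\sum_{\text{good}}\tilde y_{k-1}\le CK$. By \eqref{eq:reserve},
\[
(\sqrt\rho-1)|w_{k-1}|\le|w_k|-|w_{k-1}|+C(1+|\zeta_k|+\tilde y_{k-1}).
\]
Summing over runs, each of which ends with $|w|\le CL^{5/8}$, gives $\sum_{\text{good}}|w_{k-1}|\le CK$. With \eqref{eq:compare}, the empirical laws of $(w_{k-1},y_{k-1},\zeta_k,w_k,y_k)$ over $1\le k\le K$ are tight.

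\textbf{(VI) The limit is feasible.} Let $(w,y,\xi,w',y')$ have a limiting law. The pairs $(w,y)$ and $(w',y')$ have the same law, since their empirical laws differ in one index. By \eqref{eq:indep}, $\xi$ is standard normal and independent of $(w,y)$. By \eqref{eq:compare} and \eqref{eq:reserve}, inequality \eqref{eq:wcone} holds after dividing $y$ and $y'$ by $1-6\delta$. Hence $\E y'\ge(1-6\delta)\kappa_\rho(M)$. Fatou's lemma gives
\[
\Reg_T\ge(1-1/\rho)\sqrt{2L}\,K\,\big((1-6\delta)\kappa_\rho(M)-o(1)\big)
\]
along the subsequence. Since $(1-6\delta)(1-\delta)>1-8\delta$ and $\kappa_\rho(M)>0$, this contradicts the definition of $A_T$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:kappa}, Theorems~\ref{thm:upper} and~\ref{thm:lower}, and Corollary~\ref{cor:main}}

\begin{proof}
Run Algorithm~\ref{alg:main} with ratio $\rho'$ and $\epsilon=1/\log T$ in the Gaussian model of Appendix~\ref{app:models}. Then $\P(N_T\ge1)\le\epsilon\to0$. Apply Lemma~\ref{lem:lower} with ratio $\rho$. Along a subsequence, its conclusion holds under $\P_\theta$ for some interior $\theta$. Comparing with Lemma~\ref{lem:upper} and letting $\delta,\eta\downarrow0$ gives, for all $\rho,\rho'>1$,
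\[
\frac{1-1/\rho}{\log\rho}\,\kappa_\rho(M)\le\frac{\rho'-1}{\log\rho'}\,\kappa_{\rho'}(M).
\]
Both prefactors tend to one as the ratios do. So $\kappa(M)$ exists, and
\begin{equation}\label{eq:sandwich}
\frac{1-1/\rho}{\log\rho}\,\kappa_\rho(M)\le\kappa(M)\le\frac{\rho-1}{\log\rho}\,\kappa_\rho(M).
\end{equation}
Proposition~\ref{prop:kappa} follows from Lemma~\ref{lem:bounds} with $\rho\downarrow1$, $\rho=2$ and $\rho=e^{1/\sqrt r}$, since $2\sqrt2/\log2<4.1$. The outer terms of \eqref{eq:sandwich} differ by the factor $\rho$, and $\kappa(M_\theta)$ is bounded on $\Theta$. Lemmas~\ref{lem:upper} and~\ref{lem:lower} with $\rho$ near one therefore give the two theorems.

For Corollary~\ref{cor:main}(a), apply Theorem~\ref{thm:lower} with budget $\epsilon'=L\epsilon$. This budget satisfies \eqref{eq:regime} and changes $L$ by a factor $1+o(1)$. An $\epsilon$-safe meta-policy has $\P(N_T>\epsilon')\le\min\{\epsilon,1/L\}$. So the regret bound holds with probability tending to one, and Markov's inequality over $\theta$ gives (a). For (b), take $\epsilon=\max\{1,n_T\}$ and use $\inf_\theta\kappa(M_\theta)>0$. For (c), take $\epsilon$ to be a fixed positive integer and $\delta$ rational. The event that the two inequalities in Theorem~\ref{thm:lower} hold for all large $T$ is null, and so is the union of these countably many events.
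\end{proof}

\subsection{Proof of Theorem~\ref{thm:dim}}

\begin{proof}
Let $\Gamma=\min_{\lambda>0}(1+\lambda^2)\max\{1,z/\lambda\}$. The minimum is at $\lambda=\min\{z,1\}$, and the claim is that the optimal regret is $(\Gamma/2+o(1))\,d\log T$. A deployment with mean $a$ has loss exactly $\frac12|a-\theta|^2+v$, where $v\ge0$ is half its total variance.

\textbf{(I) Lower bound.} Use the prior $\mathcal N(0,I_d)$ and the grid of Lemma~\ref{lem:lower}. The posterior at $t_k$ is $\mathcal N(m_k,I_d/n_k)$, with $n_k=t_k+1$. Let $a_k$ be the mean of $q_k$, and put
\[
x_k=\sqrt{n_k/d}\;|m_k-a_k|,\qquad y_k=n_k\ell_\theta(q_k)/d.
\]
Draw $k$ uniformly from $\{1,\dots,K\}$. Block $k$ contains an unsafe update with probability at most $\epsilon/K=O(e^{-L})$. Otherwise its regret is at least $(1-1/\rho-o(1))\,d\,y_k$. We may assume that the Bayes regret is $O(dK)$, so $y_k$ is tight. As $d\to\infty$, the Gaussian laws of $\theta-m_k$ and $m_k-m_{k-1}$ give
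\[
y_k\ge\tfrac12(1+x_k^2)(1-o_P(1)),\qquad
\sqrt{n_k/d}\;|m_k-a_{k-1}|=\sqrt{\rho x_{k-1}^2+\rho-1}+o_P(1).
\]

Given $\F_k$, the gain $\ell_\theta(q_{k-1})-\ell_\theta(q_k)$ is Gaussian with standard deviation $\varsigma=|a_k-a_{k-1}|/\sqrt{n_k}$. If its mean is below $(1-\delta)\sqrt{2L}\,\varsigma$, it is negative with conditional probability at least $\Phi(-(1-\delta)\sqrt{2L})\gg e^{-L}$. That case therefore has probability $o(1)$. So the gain is at least $(1-2\delta)\sqrt{2L}\,\varsigma$ with probability tending to one.

Any weak limit $(x,y,x',y')$ of $(x_{k-1},y_{k-1},x_k,y_k)$ has equally distributed pairs and $\E y<\infty$. It satisfies
\[
y\ge\tfrac12(1+x^2),\qquad \rho y-y'\ge(1-2\delta)z\big(\sqrt{\rho x^2+\rho-1}-x'\big).
\]
Take expectations and apply Jensen's inequality. With $\lambda=\E x$,
\[
\E y\ge\frac{1+\lambda^2}{2}\max\Big\{1,\ \frac{2(1-2\delta)z}{\lambda+\sqrt{\rho\lambda^2+\rho-1}}\Big\}.
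\]
The Bayes regret is at least $(1-1/\rho)dK(\E y-o(1))$. Minimizing over $\lambda$ and letting $\delta\downarrow0$ and $\rho\downarrow1$ gives the lower bound.

\textbf{(II) A safe meta-policy.} Use the checkpoints of Section~\ref{sec:alg}, with last index $K$ and sample means $\bar Z_k$. Put $\lambda=\min\{z,1\}$ and $\lambda'=\sqrt{\rho\lambda^2+\rho-1}>\lambda$. Candidate $c_k$ has mean and reserve
\[
a_k=\bar Z_k+\frac{\lambda}{\lambda'}(a_{k-1}-\bar Z_k),\qquad v_k=(\Gamma-1-\lambda^2)\frac d{2t_k},
\]
with $a_0=\bar Z_0$. Start with $c_0$, and let $s=\sqrt{2\log(K/\epsilon)}\sim z\sqrt d$. Replace an incumbent $p$ with mean $a$ when
\[
\ell_{\bar Z_k}(p)-\ell_{\bar Z_k}(c_k)\ge s\,|a-a_k|/\sqrt{t_k}.
\]
The true gain is the left side plus $\langle a-a_k,\bar Z_k-\theta\rangle$. Both sides of the test, and the vector $a-a_k$, are translation invariant and hence independent of $\bar Z_k$. Each checkpoint is thus unsafe with probability at most $\Phi(-s)\le\epsilon/K$.

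\textbf{(III) Its regret.} The law of the regret does not depend on $\theta$. The vector $\sqrt{t_k}(a_k-\bar Z_k)$ is isotropic Gaussian. Its variance follows a contracting recursion with limit $\lambda^2$. As $k,d\to\infty$, we obtain in probability
\[
t_k\ell_\theta(c_k)/d\to\Gamma/2,\qquad \sqrt{t_k/d}\;|a_k-a_{k-1}|\to\lambda'-\lambda.
\]
Since $\Gamma=z(1+\lambda^2)/\lambda$,
\[
(\rho-1)\Gamma/2>z(\rho-1)(1+\lambda^2)/(\lambda+\lambda')=z(\lambda'-\lambda).
\]
So the true gain of $c_k$ over $c_{k-1}$ exceeds the test threshold by a fixed factor, with probability tending to one. Summing the gains and using the triangle inequality, the same holds against $c_{k-i}$ for each fixed $i$. The estimated gain differs from the true one by $O_P(1)|a_{k-i}-a_k|/\sqrt{t_k}$, and $s\to\infty$. Hence $c_k$ passes the test against $c_{k-i}$.

It remains to exclude old incumbents. The test implies
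\[
\sqrt{t_k\ell_{\bar Z_k}(p_{t_k})}\le\sqrt{t_k\ell_{\bar Z_k}(c_k)}+\sqrt2\,s.
\]
Thus $t_k\ell_\theta(p_{t_k})/d$ has bounded second moment, and is at most a constant $C_1$ with probability tending to one. On the other hand,
\[
\P\big(t_k\ell_\theta(c_{k-i})\le C_1d\big)\le\P(\chi^2_d\le2C_1\rho^{-i}d)\le(2eC_1\rho^{-i})^{d/2},
\]
and the sum of these bounds over $i$ beyond a large constant tends to zero. Therefore $p_{t_k}=c_k$ with probability tending to one, and $\E\,t_k\ell_\theta(p_{t_k})/d\to\Gamma/2$. The expected regret is $(\rho-1)Kd(\Gamma/2+o(1))$. Letting $\rho\downarrow1$ completes the proof.
\end{proof}

\end{document}
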